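\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Ph}{\widehat{\mathbf{P}}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Ub}{\overline{\mathbf{U}}}
\newcommand{\Vb}{\overline{\mathbf{V}}}
\newcommand{\Dm}{\boldsymbol{\Delta}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{A Short Proof of the Error Bound for\\ Blind Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
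\maketitle

\begin{abstract}
Blind graph matching pairs the nodes of two hidden graphs by aligning the
sample eigenvectors of signals observed on them. Liu, Scaglione, and Wai
bounded the probability that this method fails by a quantity that decays
exponentially in the number of samples. In this paper, we give a short and
elementary proof of their bound. We view the assignment step as a
least-squares problem, so that the triangle inequality controls the optimality
gap and the number of mismatched nodes at once. The resulting recovery
condition is weak enough to be checked one covariance entry at a time, and no
matrix concentration inequality is needed. The only matrix perturbation result
that we quote is Weyl's inequality. The bound is obtained with an explicit
constant, for every sample size, and without assuming that the sample
eigenvalues are aligned.
\end{abstract}

\begin{IEEEkeywords}
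Graph matching, graph signal processing, spectral method, linear assignment,
least squares.
\end{IEEEkeywords}

\section{Introduction}
Two networks may describe the same objects under different labels, and graph
matching asks for the relabeling. The spectral method of Umeyama
\cite{umeyama} represents each node by the absolute values of its eigenvector
coordinates and solves a linear assignment problem. Other spectral methods
have been analyzed on random models, for example in \cite{fan,gong}.

When the edges are hidden, one has to work from data collected at the nodes.
The authors of \cite{han} studied the sample complexity of aligning two
Gaussian samples whose covariances agree up to a permutation. Liu, Scaglione,
and Wai \cite{lsw} considered signals produced by two possibly different graph
filters and applied Umeyama's method to the sample covariances. Their main
result \cite[Proposition 3]{lsw} is an exponential bound on the probability of
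a wrong matching. The method was later adapted to de-anonymization in
\cite{lsp} and to shuffled linear regression in \cite{ls}, where an error
probability bound is derived for rotationally invariant features.

The proof in \cite{lsw}, which is the only one we know, requires every entry
of the node similarity matrix to be accurate. It expands that matrix in the
eigenvector errors after a choice of signs, and bounds these errors by the
variant of the Davis--Kahan theorem in \cite{yws}. It then invokes
spectral-norm concentration of sample covariances and optimizes how the error
is split between the two graphs. Alignment of the sample eigenvalues is a
hypothesis, supported by a separate tail estimate, and the optimality gap
\cite[Proposition 2]{lsw} needs a further lemma on angles.

\subsection{Contributions}
In this work, we never estimate the perturbation of the similarity matrix. Let
$n$ be the number of nodes, $K$ the number of eigenvectors used, $\delta$ the
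spectral gap, and $\rho$ the margin of the noiseless assignment problem. Our
contributions are the following.
\begin{itemize}
\item We derive one deterministic inequality that bounds both the optimality
gap and the number of mismatched nodes. It shows that a covariance error of
order $\delta\sqrt{\rho}$ in the Frobenius norm is tolerated, whereas
\cite{lsw} needs an error of order at most $\delta\rho/\sqrt K$ in the
spectral norm.
\item We observe that $n\rho\le K$, so the first tolerance exceeds the second
by a factor of at least $\sqrt n$. This gain allows a scalar Chernoff bound to
replace matrix concentration.
\item We recover \cite[Propositions 2 and 3]{lsw} in full. We also obtain an
error bound that holds at any noise level and for unbounded sub-Gaussian
signals.
\end{itemize}

The individual tools are classical. Comparing a least-squares minimizer with
the truth by the triangle inequality is the standard way to analyze $k$-means
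in spectral clustering; see \cite{rcy} and \cite[Lemma 5.3]{lr}. Least-squares
permutation estimators are studied in \cite{cd}. Lemma~\ref{lem:vec} below is
the familiar residual argument behind the $\sin\theta$ theorem \cite{dk,yws},
and the identity it uses appears in \cite[Lemma 3.1]{loukas}.
Lemma~\ref{lem:cov} is the textbook Bernstein argument \cite[Ch.~2]{vershynin}.
Both take a few lines and are proved here. What we add is the route described
above.

\subsection{Organization and Notations}
Section~\ref{sec:conv} treats the noiseless matching problem, and
Section~\ref{sec:blind} sets up the blind one. Section~\ref{sec:perf} contains
the analysis, and Section~\ref{sec:concl} concludes. The three propositions
are proved in the appendices.

We write $[n]=\{1,\dots,n\}$. A bar over a vector or a matrix takes absolute
values entrywise, and $\mathbf X_K$ consists of the first $K$ columns of
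$\mathbf X$. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the
Euclidean or spectral norm. For $\Pm$ in the set $\mathcal P_n$ of permutation
matrices, $\pi(j)$ is the row that holds the $1$ of column $j$. Thus
$\tr(\Pm^T\mathbf X)=\sum_j[\mathbf X]_{\pi(j),j}$.

\section{Conventional Spectral Graph Matching}\label{sec:conv}
Let two undirected, possibly weighted graphs on $n\ge2$ nodes be isomorphic,
so that their Laplacians satisfy $\Lm^{(2)}=(\Pm^\star)^T\Lm^{(1)}\Pm^\star$
for some $\Pm^\star\in\mathcal P_n$. Their common eigenvalues
$\gamma_1,\dots,\gamma_n$ are assumed distinct and are listed in an order
fixed in Section~\ref{sec:blind}. Let the $k$-th column $\vv_k^{(i)}$ of
$\mathbf V^{(i)}$ be a unit eigenvector of $\Lm^{(i)}$ for $\gamma_k$. Then
$\vv_k^{(1)}=\pm\Pm^\star\vv_k^{(2)}$, and hence, for any fixed $K\in[n]$,
\begin{equation}\label{eq:truth}
\Vb_K^{(1)}=\Pm^\star\Vb_K^{(2)}.
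\end{equation}

The spectral method maximizes $\tr(\Pm^T\Gm)$, where
$\Gm\triangleq\Vb_K^{(1)}(\Vb_K^{(2)})^T$. This is a least-squares problem.
Indeed, if $\mathbf X,\mathbf Z\in\mathbb R^{n\times K}$ have unit columns,
expanding the square gives
\begin{equation}\label{eq:ls}
K-\tr(\Pm^T\mathbf X\mathbf Z^T)=\tfrac12\|\mathbf X-\Pm\mathbf Z\|_F^2 .
\end{equation}
In particular, the \emph{optimality gap} $g(\Pm)\triangleq K-\tr(\Pm^T\Gm)$
vanishes at $\Pm^\star$.

Following \cite{lsw}, put $c_j\triangleq[\Gm]_{\pi^\star(j),j}$ and define the
margin
\[
\rho\triangleq\min_{j\in[n]}\Big(c_j-\max_{l\ne\pi^\star(j)}[\Gm]_{l,j}\Big).
\]
Let $N(\Pm)$ count the nodes $j$ with $\pi(j)\ne\pi^\star(j)$. Since
$\sum_jc_j=K$, we have $g(\Pm)=\sum_j(c_j-[\Gm]_{\pi(j),j})$, and each
mismatched node contributes at least $\rho$ to this sum. Also, $\rho\le c_j$
for every $j$, because $\Gm$ has nonnegative entries. Therefore,
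\begin{equation}\label{eq:rho}
\rho N(\Pm)\le g(\Pm)\qquad\text{and}\qquad n\rho\le K .
\end{equation}

\section{Blind Graph Matching}\label{sec:blind}
\subsection{System Model}
The Laplacians are now unknown. On graph $i\in\{1,2\}$, we observe $M$
independent and identically distributed (i.i.d.) signals
\[
\yv_m^{(i)}=\mathcal H_i(\Lm^{(i)})\xv_m^{(i)}+\wv_m^{(i)},\qquad m\in[M],
\]
where the filter $\mathcal H_i$ is a polynomial. The excitation $\xv_m^{(i)}$
and the noise $\wv_m^{(i)}$ are uncorrelated, with zero means and covariances
$\mathbf I_n$ and $\sigma^2\mathbf I_n$. The samples from the two graphs may
depend on each other.

The noiseless covariance $\Cm^{(i)}\triangleq\mathcal H_i(\Lm^{(i)})^2$ has
eigenvectors $\vv_k^{(i)}$ and eigenvalues
$\lambda_k^{(i)}\triangleq\mathcal H_i(\gamma_k)^2$. As in
\cite[Assumption 1]{lsw}, the two filters must rank the frequencies alike.

\begin{assumption}\label{ass}
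The $\gamma_k$ can be, and are, ordered so that
$\lambda_1^{(i)}>\dots>\lambda_n^{(i)}$ for both $i=1,2$.
\end{assumption}

The model of Sections~\ref{sec:conv} and \ref{sec:blind}, including
Assumption~\ref{ass}, is in force from now on. The spectral gaps are
\[
\delta_k^{(i)}\triangleq\min_{l\ne k}|\lambda_k^{(i)}-\lambda_l^{(i)}|,\qquad
\delta\triangleq\min_{i\in\{1,2\},\,k\in[K]}\delta_k^{(i)}>0 .
\]
Our $\delta$ is the quantity $\delta_{\min,K}$ of \cite{lsw}.

\subsection{Blind Graph Matching}
The algorithm of \cite{lsw} forms the unbiased estimates
\[
\widehat\Cm^{(i)}=\frac1M\sum_{m=1}^M\yv_m^{(i)}(\yv_m^{(i)})^T
-\sigma^2\mathbf I_n
\]
of $\Cm^{(i)}$. Let $\hat\lambda_1^{(i)}\ge\dots\ge\hat\lambda_n^{(i)}$ be the
eigenvalues of $\widehat\Cm^{(i)}$, and let the columns $\uv_k^{(i)}$ of
$\Um^{(i)}$ be corresponding orthonormal eigenvectors. The output is
\begin{equation}\label{eq:alg}
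\Ph\in\argmax_{\Pm\in\mathcal P_n}
\tr\big(\Pm^T\Ub_K^{(1)}(\Ub_K^{(2)})^T\big).
\end{equation}
As in \cite[Propositions 2 and 3]{lsw}, $\Ph$ is an exact maximizer. Ties may
be broken in any way.

\section{Performance Analysis}\label{sec:perf}
In this section, we bound the eigenvector error, then the optimality gap, and
finally the error probability. Write
$\Dm^{(i)}\triangleq\widehat\Cm^{(i)}-\Cm^{(i)}$. We call the eigenvalues
\emph{aligned} if $|\hat\lambda_k^{(i)}-\lambda_k^{(i)}|<\delta_k^{(i)}/2$ for
$i=1,2$ and all $k\in[K]$. We shall use Weyl's inequality
\cite[Corollary III.2.6]{bhatia}: the $k$-th largest eigenvalues of two real
symmetric matrices differ by at most the spectral norm of their difference.

\subsection{Error in Sample Eigenvectors}
We compare the absolute values of the eigenvectors directly, so no signs have
to be chosen.

\begin{lemma}[cf. \cite{dk,loukas}]\label{lem:vec}
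If the eigenvalues are aligned, then for $i=1,2$,
\[
\|\Ub_K^{(i)}-\Vb_K^{(i)}\|_F\le\frac{\sqrt8}{\delta}\,
\|\Dm^{(i)}\Um_K^{(i)}\|_F .
\]
\end{lemma}
\begin{IEEEproof}
Drop the index $i$ and fix $k\in[K]$. The eigenvalue equations give
$\vv_l^T\Dm\uv_k=(\hat\lambda_k-\lambda_l)\vv_l^T\uv_k$, and alignment gives
$|\hat\lambda_k-\lambda_l|\ge\delta/2$ for $l\ne k$. Since
$(\vv_k^T\uv_k)^2\le|\vv_k^T\uv_k|\le\overline\vv_k^T\overline\uv_k$, we get
\begin{align*}
\|\Dm\uv_k\|_2^2&\ge\frac{\delta^2}{4}\sum_{l\ne k}(\vv_l^T\uv_k)^2
=\frac{\delta^2}{4}\big(1-(\vv_k^T\uv_k)^2\big)\\
&\ge\frac{\delta^2}{4}\big(1-\overline\vv_k^T\overline\uv_k\big)
=\frac{\delta^2}{8}\|\overline\uv_k-\overline\vv_k\|_2^2 .
\end{align*}
Now sum over $k\in[K]$.
\end{IEEEproof}

\subsection{Analysis on Optimality Gap}
The next result is deterministic and holds for either sign of $\rho$.

\begin{proposition}\label{pro:gap}
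If the eigenvalues are aligned, then
\begin{equation}\label{eq:gap}
\rho N(\Ph)\le g(\Ph)\le\frac{16}{\delta^2}
\Big(\sum_{i=1}^2\|\Dm^{(i)}\Um_K^{(i)}\|_F\Big)^2 .
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

\begin{remark}[The gap bound of \cite{lsw}]
Let $D=\|\Dm^{(1)}\|_2+\|\Dm^{(2)}\|_2$. The right-hand side of \eqref{eq:gap}
is at most $16KD^2/\delta^2$, and $g(\Ph)\le K$ always holds. Taking the
geometric mean and using $2K\le n^2$ yields
\[
g(\Ph)\le4KD/\delta\le2n\sqrt{2K}\,D/\delta .
\]
The bound in \cite[Proposition 2]{lsw} is the last expression plus nonnegative
terms, so it follows as well.
\end{remark}

\subsection{Analysis on Matching Error Probability}
We control the covariance error entry by entry. It suffices that, for some
$B>0$, every coordinate $y_j$ of $\yv_m^{(i)}$, $i=1,2$, satisfies
\begin{equation}\label{eq:tail}
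\E\big[e^{y_j^2/B}\big]\le2 .
\end{equation}

\begin{lemma}[cf. \cite{vershynin}]\label{lem:cov}
Under \eqref{eq:tail}, for $i=1,2$ and $0<t\le2nB$,
\[
\Pr\big(\|\Dm^{(i)}\|_F\ge t\big)\le2n^2e^{-Mt^2/(4n^2B^2)} .
\]
\end{lemma}
\begin{IEEEproof}
The entry $[\Dm^{(i)}]_{j,l}/B$ is the average of $M$ independent copies of
$z-\E z$, where $z=y_jy_l/B$. From $|y_jy_l|\le(y_j^2+y_l^2)/2$ and convexity,
$\E e^{|z|}\le2$. For $|s|\le1$, the power series of the exponential gives
\[
\E e^{sz}\le1+s\E z+s^2\,\E\big[e^{|z|}-1\big]\le e^{s\E z+s^2}.
\]
Markov's inequality with $s=\pm t/(2nB)$ now shows that
$|[\Dm^{(i)}]_{j,l}|\ge t/n$ has probability at most $2e^{-Mt^2/(4n^2B^2)}$.
If $\|\Dm^{(i)}\|_F\ge t$, one of the $n^2$ entries is that large.
\end{IEEEproof}

Combining the lemma with Proposition~\ref{pro:gap} gives an error bound with
no threshold on the noise or the sample size.

\begin{proposition}\label{pro:err}
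Suppose that $\rho>0$ and that \eqref{eq:tail} holds. Then, for every $M\ge1$,
\begin{equation}\label{eq:err}
\Pr(\Ph\ne\Pm^\star)\le2n\exp\Big(-\frac{M\rho\delta^2}{256\,n^2B^2}\Big).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:err}.
\end{IEEEproof}

We now deduce the main result of \cite{lsw}. That paper takes the noise to be
Gaussian and the observations to be bounded, which cannot both hold when
$\sigma>0$. Condition (i) below covers both ways of reading this hypothesis.

\begin{proposition}[{cf. \cite[Proposition 3]{lsw}}]\label{pro:main}
Assume the following:
\begin{enumerate}[label=(\roman*)]
\item Either $\|\yv_m^{(i)}\|_2\le Y$ almost surely for $i=1,2$, or the noise
is Gaussian and $\|\yv_m^{(i)}-\wv_m^{(i)}\|_2\le Y$ almost surely for
$i=1,2$;
\item The margin $\rho$ is positive;
\item The noise variance satisfies
\[
\sigma^2<\overline\sigma^2\triangleq
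\frac{\rho\delta^2}{16K+8\sqrt{2K}\,\delta}.
\]
\end{enumerate}
Then, with $C=128Y^4$ and for every $M\ge1$,
\begin{equation}\label{eq:main}
\Pr(\Ph\ne\Pm^\star)\le
4n\,e^{-\frac{M}{nC}(\overline\sigma^2-\sigma^2)^2}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

As \cite{lsw} requires, $C$ does not depend on $M$, $n$, $K$, $\sigma^2$, or
$\rho$. The sample size threshold $M_0$ of that paper can be taken to be $1$.
The two remarks below compare the statements further and are not used in the
proofs.

\begin{remark}[Alignment]
In \cite{lsw}, alignment is one of the hypotheses, although it is a random
event. The event $\mathcal E$ of Appendix~\ref{app:err} implies both alignment
and $\Ph=\Pm^\star$, so
$\Pr(\Ph=\Pm^\star\mid\text{aligned})\ge\Pr(\mathcal E)$. Hence \eqref{eq:err}
and \eqref{eq:main} also hold conditionally on alignment.
\end{remark}

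\begin{remark}[Dependence on $Y$]
The statement in \cite{lsw} leaves $C$ unspecified, while its proof takes $C$
proportional to $Y^2$. For $Y\le1$, our constant is at most $128Y^2$. For
large $Y$, the fourth power cannot be lowered, as the following example shows.

Take the three-node path with edge weights $1$ and $2$, with $K=3$,
$\sigma=0$, and $\mathcal H_i(\Lm)=\mathbf I_3+\Lm$. The Laplacian eigenvalues
are $0$ and $3\pm\sqrt3$. The degrees $\sum_k\gamma_kv_{jk}^2$ are distinct,
so the rows of $\Vb^{(i)}$ are distinct unit vectors and $\rho>0$. Fix a
permutation matrix $\mathbf Q\ne\mathbf I_3$ and a small $\eta>0$. Let the
signals on the two graphs be independent, centered, and bounded. Draw
$\yv_m^{(2)}$ with probability $\eta$ from a law with covariance
$\mathbf Q\Cm^{(2)}\mathbf Q^T$, and otherwise from one with covariance
$(\Cm^{(2)}-\eta\mathbf Q\Cm^{(2)}\mathbf Q^T)/(1-\eta)$.

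With probability $\eta^M$, all $M$ draws use the first law. Given this,
Appendix~\ref{app:err} shows that, with probability tending to one, the
eigenvalues are aligned and $\Ph=\Pm^\star\mathbf Q^T\ne\Pm^\star$. Thus
\eqref{eq:main} for large $M$, conditional or not, forces
$C\ge\overline\sigma^4/(3\ln(1/\eta))$. Now multiply both filters by
$a\to\infty$. These events are unchanged, while $Y$ grows like $a$ and
$\overline\sigma^4$ like $a^4$.
\end{remark}

\section{Conclusions}\label{sec:concl}
In this work, we reproved the performance guarantees of blind graph matching
from the least-squares form of its assignment step. The triangle inequality
gives a bound on the number of mismatches that is quadratic in the covariance
error. Together with $n\rho\le K$, this makes scalar concentration sufficient
for the exponential error bound of \cite{lsw}. Like that bound, ours concerns
exactly isomorphic graphs with a positive margin.

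\appendices
\section{Proof of Proposition~\ref{pro:gap}}\label{app:gap}
The first inequality is in \eqref{eq:rho}. For the second, let
$\epsilon=\sum_{i=1}^2\|\Ub_K^{(i)}-\Vb_K^{(i)}\|_F$. By \eqref{eq:ls} and
\eqref{eq:alg}, $\Ph$ minimizes $\|\Ub_K^{(1)}-\Pm\Ub_K^{(2)}\|_F$ over
$\mathcal P_n$. Permuting rows preserves the Frobenius norm, so the triangle
inequality gives
\begin{align*}
\sqrt{2g(\Ph)}&=\|\Vb_K^{(1)}-\Ph\,\Vb_K^{(2)}\|_F\\
&\le\|\Ub_K^{(1)}-\Ph\,\Ub_K^{(2)}\|_F+\epsilon\\
&\le\|\Ub_K^{(1)}-\Pm^\star\Ub_K^{(2)}\|_F+\epsilon\le2\epsilon ,
\end{align*}
where the last step uses \eqref{eq:truth}. Hence $g(\Ph)\le2\epsilon^2$, and
Lemma~\ref{lem:vec} yields \eqref{eq:gap}.

\section{Proof of Proposition~\ref{pro:err}}\label{app:err}
Set $t=\delta\sqrt{\rho/32}$. By \eqref{eq:rho}, $\rho\le1$, so $t<\delta/2$.
Let $\mathcal E$ be the event that $\|\Dm^{(i)}\|_F<t$ for both $i=1,2$. On
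$\mathcal E$, the eigenvalues are aligned by Weyl's inequality. Since
$\|\Dm^{(i)}\Um_K^{(i)}\|_F\le\|\Dm^{(i)}\|_F$, Proposition~\ref{pro:gap}
gives
\[
\rho N(\Ph)<16(2t)^2/\delta^2=2\rho .
\]
Distinct permutations differ in at least two places, so $\Ph=\Pm^\star$ on
$\mathcal E$.

Condition \eqref{eq:tail} implies $\E y_j^2\le B$, whence
$t<\delta\le\lambda_1^{(1)}\le\tr\Cm^{(1)}\le nB$. Lemma~\ref{lem:cov}
therefore applies and gives
\[
\Pr(\mathcal E^c)\le4n^2\exp\Big(-\frac{M\rho\delta^2}{128\,n^2B^2}\Big).
\]
A probability is at most its square root, and \eqref{eq:err} follows.

\section{Proof of Proposition~\ref{pro:main}}\label{app:main}
Dropping the term $16K$ from the definition of $\overline\sigma^2$ and using
$n\rho\le K$, we obtain
\begin{equation}\label{eq:compare}
\overline\sigma^4\le\frac{\rho^2\delta^2}{128K}\le\frac{\rho\delta^2}{128n}.
\end{equation}

Next, \eqref{eq:tail} holds with $B=8Y^2$. In the first case of (i), this is
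immediate. In the second, \eqref{eq:compare} gives
$\sigma^2<\overline\sigma^2\le\delta\le\tr\Cm^{(1)}\le Y^2$. Since
$y_j^2\le2Y^2+2w_j^2$ with $w_j\sim\mathcal N(0,\sigma^2)$,
\[
\E e^{y_j^2/B}\le e^{1/4}\Big(1-\frac{\sigma^2}{2Y^2}\Big)^{-1/2}
\le e^{1/4}\sqrt2<2 .
\]

Substituting \eqref{eq:compare} into \eqref{eq:err}, with $C=2B^2=128Y^4$,
gives
\[
\Pr(\Ph\ne\Pm^\star)\le2n\,e^{-M\overline\sigma^4/(nC)} .
\]
This implies \eqref{eq:main}, because
$0<\overline\sigma^2-\sigma^2\le\overline\sigma^2$.

\end{document}
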